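\documentclass[runningheads]{llncs}
\usepackage{amsfonts,amsmath}

\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\xv{\mathbf{x}}
\def\yv{\mathbf{y}}
\def\FC{\mathcal{F}}
\def\LC{\mathcal{L}}
\def\ZC{\mathcal{Z}}
\def\AC{\mathcal{A}}
\def\EC{\mathcal{E}}
\def\eps{\varepsilon}
\newcommand{\T}{\mathrm{T}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Optimal Rates for Sparse Group Inductive Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study inductive matrix completion with group-lasso constraints on both factor matrices (SGIMC) under arbitrary sampling. Let $m$ be the number of observations, $L$ the Lipschitz constant of the loss, $B$ the product of the two group norms, and $r$ the largest number of non-zero features of a row or a column. In the realizable case Nazarov et al.\ proved the rate $LB\sqrt{\ln(2r)/m}$. We show that the minimax rate is $LB\sqrt{\ln(1+r/m)/m}$ and that the entrywise median of three SGIMC solutions attains it. For $m\ge r$ this is the fast rate $LB\sqrt r/m$, which every single SGIMC solution attains up to a factor $\ln m$. The bounds depend neither on the rank nor on the total number of features. For large $m$ the rate is smaller by a factor $\sqrt r$ than the best one possible over the convex hull of the model.
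\end{abstract}

\section{Introduction}
Recommendation, multi-label learning and link prediction all ask for the missing entries of a partially observed matrix. Often the rows and columns come with feature vectors, and \textit{inductive matrix completion} (IMC)~\cite{Xu,Jain} models each entry as a bilinear function of them.

When the features are numerous, most of them may be irrelevant. For this situation Nazarov, Shirokikh, Burkina, Fedonin and Panov~\cite{Nazarov} proposed sparse group IMC (SGIMC), which factors the bilinear form and bounds the group-lasso norm of each factor. Their main theorem gives a risk of order $m^{-1/2}$, with a logarithmic factor in the number of features. Its proof replaces the model by its convex hull, an entrywise $\ell_1$ ball, and so makes no further use of the factorization.

In this paper we determine the optimal risk in the same setting. The contributions are the following.
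\begin{itemize}
\item We replace the logarithm in~\cite[Theorem~1]{Nazarov} by $\ln(1+r/m)$, which tends to zero, and the confidence term $\sqrt{\ln(2/\delta)/m}$ by $\ln(2/\delta)/m$. The estimator is the median of three SGIMC solutions. Once $m\ge r$, its risk is of order $LB\sqrt r/m$, whatever the rank.
\item We prove the rate $LB\sqrt r\,\ln(m)/m$ for the unmodified estimator of~\cite{Nazarov}, in a form that also covers imperfect features.
\item We give a lower bound for all estimators that matches the first result up to an absolute constant, simultaneously in $m$, $r$, $L$, $B$ and $\delta$.
\end{itemize}
Section~\ref{sec:related} reviews earlier work, Section~\ref{sec:problem} fixes the model, and Section~\ref{sec:algorithm} describes the estimator. The results are stated in Section~\ref{sec:theory} and discussed in Section~\ref{sec:conclusion}. All proofs are in the appendix.

\subsection{Related work}\label{sec:related}
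The first guarantees for IMC concern exact recovery under incoherence or random design~\cite{Xu,Jain}. Noise is treated under uniform sampling in~\cite{Ledent23,Yang}. For arbitrary sampling, the paper~\cite{Chiang} analyzes nuclear norm constraints, and~\cite{Ledent21} improves their sample complexity to $\widetilde O(d^{3/2}\sqrt k)$ for $d$ features and rank $k$, or $\widetilde O(dk)$ after reweighting. These bounds are polynomial in $d$. The papers~\cite{Soni,Baldin} obtain parametric rates for combinatorial estimators under exact sparsity. Such rates can be smaller than ours for very sparse factors, but they do not apply to group-norm balls or to SGIMC. The closest result is~\cite[Theorem~1]{Nazarov}, which rests on~\cite{Maurer}. We know of no later improvement of it.

Several of our tools are borrowed. We use PAC-Bayesian margin bounds~\cite{McAllester}, heavy-tailed priors~\cite{Dalalyan}, random projections~\cite{Arriaga}, Maurey-type random rounding, and a diagonal rescaling as in Pietsch factorization and the weighted trace norm~\cite{Salakhutdinov}. For a single linear factor, entropy of order $1/\rho$ at scale $\rho$ follows up to logarithms by multiplying classical entropy-number estimates; see~\cite{Williamson} for that approach. The factor $\ln(r/m)$ is familiar from Gelfand widths~\cite{Garnaev}. Voting over three independent fits was analyzed for classification in~\cite{AdenAli,Rawal}, and for regression at one fixed accuracy in~\cite{Hogsgaard}. Our treatment of the median adapts the moment argument of Rawal and Zhivotovskiy~\cite{Rawal}. The main new ingredient is Lemma~\ref{lem:smooth}, a complexity bound for the bilinear model that is free of rank and dimension and loses no logarithm when integrated over scales.

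\section{Inductive matrix completion with group constraints}\label{sec:problem}
Let $M\in\RR^{n_1\times n_2}$ be the target. Let $X\in\RR^{n_1\times d_1}$ and $Y\in\RR^{n_2\times d_2}$ be known feature matrices with rows $\xv_i$ and $\yv_j$. We identify $n_1\times n_2$ matrices with functions on the set $\ZC$ of index pairs. The entries of $M$ are observed at $z_1,\dots,z_m$, drawn independently from an arbitrary unknown distribution $P$ on $\ZC$. We normalize the features as in~\cite{Nazarov} and fix $r\ge1$ such that
\begin{equation}\label{eq:features}
\|\xv_i\|_\infty,\ \|\yv_j\|_\infty\le1,\qquad \|\xv_i\|_2^2,\ \|\yv_j\|_2^2\le r .
\end{equation}
The second condition is no restriction, since $r=\max\{d_1,d_2\}$ always works. If the $\xv_i$ and $\yv_j$ have at most $r_1$ and $r_2$ non-zero coordinates, one can take $r=\max\{r_1,r_2\}$.

The loss $\LC\colon\RR\times\RR\to[0,1]$ is $L$-Lipschitz and quasi-convex in its second argument. This includes every non-negative convex Lipschitz loss truncated at $1$. For a predictor $f$ put
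\[
\ell_f(z)=\LC(M(z),f(z)),\qquad R(f)=\EE_{z\sim P}\,\ell_f(z),\qquad \hat R(f)=\frac1m\sum_{t=1}^m\ell_f(z_t).
\]
Write $\|U\|_{2,1}$ for the sum of the Euclidean norms of the rows of $U$, and $\|U\|_{1,1}$ for the sum of the absolute values of its entries. The SGIMC problem is
\begin{equation}\label{eq:sgimc}
\min_{U\in\RR^{d_1\times k},\,V\in\RR^{d_2\times k}}\hat R(XUV^\T Y^\T)
\quad\text{s.t.}\quad \|U\|_{2,1}\le B_U,\ \ \|V\|_{2,1}\le B_V .
\end{equation}
Set $B=B_UB_V$. Every feasible predictor lies in
\[
\FC_B=\{XUV^\T Y^\T:\ k\ge1,\ \|U\|_{2,1}\|V\|_{2,1}\le B\},
\]
and $|f|\le B$ for all $f\in\FC_B$. The features are called \textit{perfect} if some feasible pair has zero loss on every entry.

In~\cite{Nazarov} the radii are the norms of such a pair. Theorem~1 there states that, with probability at least $1-\delta$, a solution $f$ of~\eqref{eq:sgimc} satisfies
\begin{equation}\label{eq:old}
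R(f)\le \frac{2^{3/2}LB}{\sqrt m}\Bigl(2+\sqrt{\ln(d_1d_2)}\Bigr)+\sqrt{\frac{9\ln(2/\delta)}{2m}} .
\end{equation}
Its second form substitutes $B\le s_1s_2k\,u_\infty v_\infty$, valid when the true factors have $s_1$ and $s_2$ non-zero rows and entries bounded by $u_\infty$ and $v_\infty$. Its third form also replaces $d_1d_2$ by $r_1r_2$, at the price of an extra term $2L/\sqrt m$.

Below, $C$ and $c$ denote positive absolute constants that may change from line to line.

\section{Algorithm}\label{sec:algorithm}
For $m\ge3$ the \textit{median estimator} $\hat f$ is computed as follows.
\begin{enumerate}
\item Form three disjoint subsamples of size $n=\lfloor m/3\rfloor$.
\item Solve~\eqref{eq:sgimc} on each subsample, obtaining $f_1,f_2,f_3$. Each run may return any solution, chosen by a rule that does not see the other subsamples.
\item Output the entrywise median of $f_1,f_2,f_3$.
\end{enumerate}
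There are no new tuning parameters, and $r$ need not be known. As in~\cite{Nazarov}, the analysis concerns global solutions of the non-convex problem~\eqref{eq:sgimc}.

\section{Theoretical analysis}\label{sec:theory}
The results are expressed through
\[
\eps_m=LB\sqrt{\frac{\ln(1+r/m)}{m}},\qquad b=\min\{1,2LB\}.
\]
With perfect features, $b$ is a trivial bound on the loss of any predictor with $|f|\le B$.

\subsection{Perfect features}
\begin{theorem}\label{thm:main}
Suppose that~\eqref{eq:features} holds and the features are perfect. For all $m\ge3$ and $\delta\in(0,1)$, with probability at least $1-\delta$ the median estimator satisfies
\[
R(\hat f)\le C\min\Bigl\{b,\ \ LB\sqrt{\frac{\ln(1+r/m)}{m}}+\frac{b\ln(2/\delta)}{m}\Bigr\}.
\]
In particular, under the conditions of the third form of~\eqref{eq:old},
\[
R(\hat f)\le C\,\frac{s_1s_2k\,u_\infty v_\infty L\sqrt{\max\{r_1,r_2\}}+\ln(2/\delta)}{m}.
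\]
\end{theorem}
The proof is in Appendix~\ref{app:main}. Up to a constant, the bound is never worse than any of the three forms of~\eqref{eq:old}. For $m\ge r$ its leading term is smaller by a factor of order $\sqrt{m\ln(2r)/r}$.

For constant $L,u_\infty,v_\infty,\delta$, the sample complexity of $\epsilon$-recovery is at most $O(s_1s_2k\sqrt{r_1+r_2}/\epsilon)$. The paper~\cite{Nazarov} gives $O(s_1^2s_2^2k^2\ln(r_1r_2)/\epsilon^2)$ for the group penalty and $O(s_1s_2k^2r_1r_2\ln(r_1r_2)/\epsilon^2)$ for the Frobenius penalty, and neither of these dominates the other. Theorem~\ref{thm:main} is at least as good as both.

\subsection{Imperfect features}
The next result needs neither perfect features nor sample splitting.
\begin{theorem}\label{thm:single}
Suppose that~\eqref{eq:features} holds, and let $M$ be arbitrary. For all $m\ge2$ and $\delta\in(0,1)$, with probability at least $1-\delta$ every $f\in\FC_B$ satisfies
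\[
R(f)\le7\hat R(f)+C\,\frac{LB\sqrt r\,\ln m+\ln(2/\delta)}{m}.
\]
\end{theorem}
The proof is in Appendix~\ref{app:single}. With perfect features every solution of~\eqref{eq:sgimc} has $\hat R(f)=0$, so the estimator of~\cite{Nazarov} itself converges at the rate $\ln(m)/m$. The inequality also applies to any feasible output of a local solver.

\subsection{Lower bounds}
In this subsection $\LC(a,a')=\min\{1,L|a-a'|\}$. The proofs are in Appendix~\ref{app:lower}.
\begin{theorem}\label{thm:lower}
Let $m,r\ge1$ be integers, let $L,B_U,B_V>0$, and let $\delta\in(0,1/8]$. There are feature vectors satisfying~\eqref{eq:features}, each with at most $r$ non-zero coordinates, and a distribution $P$ with the following property. For every estimator $\tilde f$ there is a target $M$, given by a feasible pair with $k=1$, such that with probability greater than $\delta$
\[
R(\tilde f)\ge c\min\Bigl\{b,\ \eps_m+\frac{b\ln(2/\delta)}m\Bigr\}.
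\]
If $m\le r$ or $LB\le\sqrt{r/2}$, one can take $d_1,d_2\le r$.
\end{theorem}
Thus Theorem~\ref{thm:main} is minimax optimal. For $r\ge m^{1+c}$ its leading term is of order $LB\sqrt{\ln(r)/m}$, as in~\cite{Nazarov}, and there this order cannot be improved. The next statement explains the roles of the factorization, of the median and of sparsity.
\begin{proposition}\label{prop:limits}
\begin{enumerate}
\item[(i)] Let $r$ be a power of two, $m\ge r^2$ and $LB\le r$. For suitable $r$-sparse features and $P$, every estimator has risk at least $LBr/(16m)$ with probability at least $1/7$ for some $M=XWY^\T$ with $\|W\|_{1,1}\le B$.
\item[(ii)] Let $r=1$ and $LB\le1$. There are instances with perfect features in which, with probability tending to $1$ as $m\to\infty$, some solution of~\eqref{eq:sgimc} has risk at least $cLB\ln(m)/m$.
\item[(iii)] For all $m,r,L,B$ as in Theorem~\ref{thm:lower} there is an instance with $s_1=s_2=k=1$, and radii equal to the norms of the true factors, in which with probability at least $1/7$ some solution of~\eqref{eq:sgimc} has risk at least $c\min\{b,\eps_m\}$.
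\end{enumerate}
\end{proposition}
By (i), any argument that passes to the convex hull of $\FC_B$ loses a factor $\sqrt r$. By (ii), the logarithm in Theorem~\ref{thm:single} cannot be deleted. By (iii), in the worst case row sparsity helps SGIMC only through $B$.

\section{Conclusions}\label{sec:conclusion}
We have found the minimax risk of realizable inductive matrix completion under group-norm constraints, and three runs of SGIMC attain it. Beyond selecting features, the constraints control the effective rank, so the number of columns of the factors has no statistical cost.

Two questions remain. The first is whether the product $\sqrt r\ln m$ in Theorem~\ref{thm:single} can be replaced by $\sqrt r+\ln m$. The second is computational. Applying Theorem~\ref{thm:main} to the features $\xv_i\otimes\yv_j$ shows that three linear programs achieve the rate $LB\sqrt{\ln(1+r_1r_2/m)/m}$. We do not know whether $\max\{r_1,r_2\}$ in place of $r_1r_2$ is attainable in polynomial time.

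\appendix
\section{Tools for the analysis}
We use one standard inequality. Let $(g_i,g_i')$ be independent pairs of standard normal variables, where the two members of a pair may be correlated. Then for $p\ge2$ and real $a_i$,
\begin{equation}\label{eq:bern}
\Bigl\|\sum_i a_i(g_ig_i'-\EE g_ig_i')\Bigr\|_{L_p}\le C\bigl(\sqrt p\,\|a\|_2+p\,\|a\|_\infty\bigr).
\end{equation}
This is the moment form of Bernstein's inequality for sub-exponential variables~\cite[Lemma~2.7.7 and Theorem~2.8.2]{Vershynin}.

The first lemma splits a predictor into blocks of growing rank and decreasing weight.
\begin{lemma}\label{lem:blocks}
Every $f\in\FC_B$ is a finite sum $f(i,j)=\sum_{l\ge0}\mu_l\langle\Phi_l^\T\xv_i,\Psi_l^\T\yv_j\rangle$, where $\Phi_l$ and $\Psi_l$ have $2^l$ columns and the following hold.
\begin{enumerate}
\item[(i)] The $\mu_l$ are non-increasing, belong to $\{B,B/2,B/4,\dots\}$, and $\sum_l2^l\mu_l\le4B$.
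\item[(ii)] $\sum_l\|\Phi_l^\T\xv\|_2^2\le1$ whenever $\|\xv\|_\infty\le1$, and likewise for the $\Psi_l$.
\item[(iii)] $\|\Phi_l\|_{2,1}\le2^{l/2}$ and each column of $\Phi_l$ has $\ell_1$ norm at most $1$, and likewise for $\Psi_l$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume $f\ne0$. Let $u_a$ be the rows of $U$, and let $D_U$ be diagonal with entries $(\|u_a\|_2/\|U\|_{2,1})^{1/2}$. Then $\|D_U\|_F=1$ and $U=D_U\bar U$ with $\|\bar U\|_F=\|U\|_{2,1}$. Define $D_V$ and $\bar V$ in the same way. The singular value decomposition $\bar U\bar V^\T=\sum_h\lambda_h\alpha_h\beta_h^\T$, with $\lambda_1\ge\lambda_2\ge\dots>0$, has $\sum_h\lambda_h\le\|\bar U\|_F\|\bar V\|_F\le B$.

Let $\mu_l$ be $\lambda_{2^l}$ rounded up to the set $\{B,B/2,\dots\}$. For $2^l\le h<2^{l+1}$, give $\Phi_l$ the column $(\lambda_h/\mu_l)D_U\alpha_h$ and $\Psi_l$ the column $D_V\beta_h$. Pad the last block with zero columns.

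Monotonicity gives $\sum_l2^l\lambda_{2^l}\le2\sum_h\lambda_h$, which proves (i). By Bessel's inequality the sum in (ii) is at most $\|D_U\xv\|_2^2\le1$. By Cauchy--Schwarz, $\|D_UA\|_{2,1}\le\|A\|_F$ for every matrix $A$, which proves (iii). \qed
\end{proof}

The second lemma approximates each $f$ to accuracy $\rho$ by a random predictor whose law is close to a fixed prior.
\begin{lemma}\label{lem:smooth}
Assume~\eqref{eq:features} and let $p\ge2$ be an even integer. There are distributions $\Pi_\rho$ and $Q_{f,\rho}$ on $\RR^\ZC$, indexed by $\rho>0$ and $f\in\FC_B$, such that $g\sim Q_{f,\rho}$ satisfies
\begin{equation}\label{eq:accuracy}
\|g(z)-f(z)\|_{L_p}\le C_0\,\rho\sqrt p\qquad\text{for all }z\in\ZC,
\end{equation}
where $C_0$ is an absolute constant, and $K_f(\rho)=\KL(Q_{f,\rho}\,\|\,\Pi_\rho)$ satisfies
\begin{equation}\label{eq:costA}
\int_0^\infty K_f(\rho)\,d\rho\le CB\sqrt{pr}.
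\end{equation}
For $p=2$ there is a second family of distributions that satisfies~\eqref{eq:accuracy} and
\begin{equation}\label{eq:costB}
K_f(\rho)\le C\,\frac{B^2}{\rho^2}\ln\Bigl(e+\frac{r\rho^2}{B^2}\Bigr)\qquad\text{for all }\rho>0.
\end{equation}
\end{lemma}
\begin{proof}
We add noise to both factors. The product of the two noises grows with the rank, so the blocks where it would be too large are first projected to a smaller rank.

\paragraph{Step 1: construction.}
Fix a representation from Lemma~\ref{lem:blocks} and put $t_l=\mu_l2^{-l/2}/\rho$. Call block $l$ \textit{active} if $\mu_l\ge\rho\sqrt p$. Active blocks are of two kinds.
\begin{itemize}
\item \textit{Head blocks} have $t_l\ge1$. For them set $k_l=2^l$ and $\sigma_l=\rho$, and let $G_l$ be the identity matrix.
\item \textit{Tail blocks} have $t_l<1$. For them set $k_l=\lceil\mu_l^2/\rho^2\rceil$ and $\sigma_l=\rho\sqrt{t_l}$. Let the $G_l\in\RR^{2^l\times k_l}$ be independent, with independent $\mathcal N(0,1/k_l)$ entries.
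\end{itemize}
A tail block has $p\le k_l\le2\mu_l^2/\rho^2=2^{l+1}t_l^2$. Since $t_{l+1}^2\le t_l^2/2$,
\begin{equation}\label{eq:second}
\sum_{\rm active}\frac{k_l\sigma_l^4}{\mu_l^2}\le\rho^2\sum_{\rm head}t_l^{-2}+2\rho^2\sum_{\rm tail}t_l^2\le6\rho^2,
\qquad \max_{\rm active}\frac{\sigma_l^2}{\mu_l}\le\frac{\rho}{\sqrt p}.
\end{equation}
Put $A_l=\mu_l\Phi_lG_l$ and $A_l'=\mu_l\Psi_lG_l$. For a tail block, $\EE\|A_l\|_{1,1}\le\mu_l\sqrt{k_l}\,\|\Phi_l\|_{2,1}$. Hence Lemma~\ref{lem:blocks}(iii) gives
\begin{equation}\label{eq:l1}
\|A_l\|_{1,1}\le2^l\mu_l\ \ \text{(head)},\qquad \EE\|A_l\|_{1,1}\le\sqrt2\cdot2^l\mu_lt_l\ \ \text{(tail)},
\end{equation}
and the same holds for $A_l'$.

Given $G=(G_l)$, replace each entry $w$ of $A_l$ and $A_l'$ independently by a random variable $\tilde w$ with mean $w$. Its law depends on $w$ and on the noise level $\sigma=\sigma_l$, and is chosen in Step~3 or Step~4. Denote the resulting matrices by $\tilde A_l$ and $\tilde A_l'$, and let $Q_{f,\rho}$ be the law of
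\[
g(i,j)=\sum_{\rm active}\mu_l^{-1}\bigl\langle\tilde A_l^\T\xv_i,(\tilde A_l')^\T\yv_j\bigr\rangle .
\]
The list $(\mu_l)_{l\ \rm active}$ determines all $k_l$ and $\sigma_l$. To sample from $\Pi_\rho$, choose uniformly among all possible lists and run the same construction with $\Phi_l=0$ and $\Psi_l=0$.

If $\rho>B$, no block is active and $K_f(\rho)=0$. Let $\rho\le B$ and $J=\log_2(B/\rho)$. By Lemma~\ref{lem:blocks}(i) there are at most $(J+2)^{J+3}\le\exp(C\sqrt{B/\rho})$ lists. Let $\kappa_\sigma(w)$ be the divergence of the law of $\tilde w$ from the corresponding law for $w=0$. Data processing, convexity and additivity of the divergence give
\begin{equation}\label{eq:KL}
K_f(\rho)\le C\sqrt{B/\rho}+\EE_G\sum_{l\ \rm active}\ \sum_{w\text{ entry of }A_l\text{ or }A_l'}\kappa_{\sigma_l}(w).
\end{equation}
On $0<\rho\le B$ the first term obeys both~\eqref{eq:costA} and~\eqref{eq:costB}, so only the sum remains to be bounded.

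\paragraph{Step 2: error decomposition.}
Fix $z=(i,j)$. Write $\phi_l=\Phi_l^\T\xv_i$, $\psi_l=\Psi_l^\T\yv_j$, $\xi_l=(\tilde A_l-A_l)^\T\xv_i$ and $\zeta_l=(\tilde A_l'-A_l')^\T\yv_j$. Then $g(z)-f(z)=Z_0+Z_1+Z_2+Z_3$, where
\begin{align*}
Z_0&=-\sum_{\rm inactive}\mu_l\langle\phi_l,\psi_l\rangle,\\
Z_1&=\sum_{\rm tail}\mu_l\bigl(\langle G_l^\T\phi_l,G_l^\T\psi_l\rangle-\langle\phi_l,\psi_l\rangle\bigr),\\
Z_2&=\sum_{\rm active}\bigl(\langle\xi_l,G_l^\T\psi_l\rangle+\langle G_l^\T\phi_l,\zeta_l\rangle\bigr),\qquad
Z_3=\sum_{\rm active}\mu_l^{-1}\langle\xi_l,\zeta_l\rangle .
\end{align*}
Lemma~\ref{lem:blocks}(ii) gives $|Z_0|\le\rho\sqrt p$. The term $Z_1$ has the form in~\eqref{eq:bern}, with the coefficient $\mu_l\|\phi_l\|_2\|\psi_l\|_2/k_l$ repeated $k_l$ times. Here $\|a\|_2\le\rho$ and $\|a\|_\infty\le\max_{\rm tail}\rho^2/\mu_l\le\rho/\sqrt p$, so $\|Z_1\|_{L_p}\le C\rho\sqrt p$.

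We also need
\[
\Gamma=\sum_{\rm active}\bigl(\|G_l^\T\phi_l\|_2^2+\|G_l^\T\psi_l\|_2^2\bigr),\qquad \EE\Gamma\le2.
\]
Apply~\eqref{eq:bern} to the tail part of $\sum_l\|G_l^\T\phi_l\|_2^2$. The coefficients are $\|\phi_l\|_2^2/k_l$, so $\|a\|_2^2\le1/p$ and $\|a\|_\infty\le1/p$. The same applies to the $\psi_l$, and therefore $\|\Gamma\|_{L_p}\le C$.

\paragraph{Step 3: Student noise.}
For the first family take $\tilde w=w+\sigma T/\sqrt r$, where $T$ has Student's distribution with $\nu=2p$ degrees of freedom. For $2h\le p$,
\[
\EE T^{2h}=(2h-1)!!\prod_{s=1}^h\frac{\nu}{\nu-2s}\le2^h(2h-1)!!\,,
\]
and the right side is the corresponding moment of $\mathcal N(0,2)$.

Given $G$, the term $Z_2$ is a linear form in independent copies of $T$. The term $Z_3$ is a bilinear form in two independent sets of copies, and its coefficients are positive multiples of products $(\xv_i)_a(\yv_j)_{a'}$. In each case the signs of the coefficients can be absorbed into the symmetric variables. Expanding the $p$-th power then shows that the $L_p$ norm does not decrease when every $T$ is replaced by an $\mathcal N(0,2)$ variable.

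After this replacement, the coordinates of all $\xi_l$ and $\zeta_l$ are independent centered normal variables of variance at most $2\sigma_l^2$, independent of $G$. Thus $\|Z_2\|_{L_p}\le C\rho\sqrt p\,\|\Gamma\|_{L_p}^{1/2}$. Also $\|Z_3\|_{L_p}\le C\rho\sqrt p$ by~\eqref{eq:bern} and~\eqref{eq:second}. This proves~\eqref{eq:accuracy}.

Put $s=w\sqrt r/\sigma$. Jensen's inequality and the symmetry of $T$ give
\[
\kappa_\sigma(w)=\frac{\nu+1}2\,\EE\ln\Bigl(1+\frac{2sT+s^2}{\nu+T^2}\Bigr)
\le\nu\ln\Bigl(1+\frac{rw^2}{\nu\sigma^2}\Bigr)\le\frac{\sqrt{\nu r}\,|w|}{\sigma}.
\]
Fix $l$ and integrate its contribution to~\eqref{eq:KL} over $\rho$. While $l$ is a head block, its entries do not depend on $\rho$. Since $\int_0^\infty\ln(1+a^2/\rho^2)\,d\rho=\pi|a|$, the bound~\eqref{eq:l1} shows that this range contributes at most $2\pi\sqrt{\nu r}\,2^l\mu_l$. While $l$ is a tail block, the linear bound on $\kappa_\sigma$ and~\eqref{eq:l1} give at most
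\[
C\sqrt{\nu r}\,2^l\mu_l\int_{\{\rho:\,t_l<1\}}\sqrt{t_l}\,\frac{d\rho}{\rho}=2C\sqrt{\nu r}\,2^l\mu_l .
\]
Summing over $l$ with Lemma~\ref{lem:blocks}(i) proves~\eqref{eq:costA}.

\paragraph{Step 4: lattice noise.}
For the second family let $p=2$, $\tau=\sigma^2/B$ and $\theta=(e+r\sigma^2/B^2)^{-1}$. Take $\tilde w=\tau(I+N)$. Here $I$ is the unbiased random rounding of $w/\tau$ to an adjacent integer, and $N$ is an independent integer with $\Pr(N=h)\propto\theta^{|h|}$. We have
\[
\Var I\le\EE|I|=|w|/\tau,\qquad \Var N=2\theta/(1-\theta)^2\le6\theta .
\]
Shifting $N$ by an integer $h$ changes each probability by a factor of at most $\theta^{-|h|}$. By convexity,
\[
\kappa_\sigma(w)\le\EE|I|\ln(1/\theta)=\frac{B|w|}{\sigma^2}\ln\Bigl(e+\frac{r\sigma^2}{B^2}\Bigr).
\]
By~\eqref{eq:l1}, both kinds of block satisfy $\EE\|A_l\|_{1,1}/\sigma_l^2\le\sqrt2\cdot2^l\mu_l/\rho^2$. As $\sigma_l\le\rho$, summing over $l$ proves~\eqref{eq:costB}.

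Given $G$, the coordinates of all $\xi_l$ and $\zeta_l$ are independent and centered. By~\eqref{eq:features}, the coordinate produced by a column $\mathbf w$ has conditional variance at most
\[
\tau\|\mathbf w\|_1+6\tau^2\theta r\le\sigma_l^2\,v(\mathbf w),\qquad v(\mathbf w)=6+\|\mathbf w\|_1/B .
\]
In a head block $\|\mathbf w\|_1\le B$. In a tail block, Minkowski's inequality bounds the $L_2$ norm of $\|\mathbf w\|_1$ by $\mu_l2^{l/2}\le4B$. Hence $\|v(\mathbf w)\|_{L_2}\le10$. Each coordinate $\chi$ of $G_l^\T\phi_l$ or $G_l^\T\psi_l$ is constant or centered normal, so $\|\chi^2\|_{L_2}\le\sqrt3\,\EE\chi^2$. Cauchy--Schwarz and~\eqref{eq:second} now give
\[
\EE Z_2^2\le10\sqrt3\,\rho^2\,\EE\Gamma\le35\rho^2,\qquad
\EE Z_3^2\le100\sum_{\rm active}\frac{k_l\sigma_l^4}{\mu_l^2}\le600\rho^2 .
\]
This proves~\eqref{eq:accuracy} for the second family. \qed
\end{proof}

The third lemma is a PAC-Bayesian margin bound restricted to a set of entries. It holds for either family of Lemma~\ref{lem:smooth}.
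\begin{lemma}\label{lem:margin}
Let $z_1,\dots,z_n$ be independent with law $P$. Fix $S\subset\ZC$, $\gamma>0$ and $\eta\in(0,1)$. Put $N_S=\#\{t:z_t\in S\}$ and $\rho=\gamma\eta^{1/p}/(3C_0L\sqrt p)$. There is a function $\Xi$ of the sample with $\EE e^\Xi\le1$ such that, for all $f\in\FC_B$,
\[
\frac{n(1-\eta)}2\,P\bigl(S\cap\{\ell_f>\gamma\}\bigr)\le\#\{t:\ell_f(z_t)>\gamma/3\}+\eta N_S+K_f(\rho)+\Xi .
\]
\end{lemma}
\begin{proof}
Let $H_g=S\cap\{\ell_g>2\gamma/3\}$ and $F(g)=\frac n2P(H_g)-\#\{t:z_t\in H_g\}$. For fixed $g$ we have $\EE e^{F(g)}\le1$, because $1-(1-1/e)a\le e^{-a/2}$ for $a\ge0$. Thus $\Xi=\ln\EE_{g\sim\Pi_\rho}e^{F(g)}$ satisfies $\EE e^\Xi\le1$. The Donsker--Varadhan inequality gives $\EE_{g\sim Q_{f,\rho}}F(g)\le K_f(\rho)+\Xi$.

By~\eqref{eq:accuracy} and Markov's inequality, at each $z$ the event $|\ell_g(z)-\ell_f(z)|\ge\gamma/3$ has $Q_{f,\rho}$-probability at most $\eta$. So a point of $S$ with $\ell_f>\gamma$ lies in $H_g$ with probability at least $1-\eta$. A point of $S$ with $\ell_f\le\gamma/3$ lies in $H_g$ with probability at most $\eta$. Substituting these two bounds proves the claim. \qed
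\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
Take $p=2$. Use the first family of Lemma~\ref{lem:smooth} if $n\ge r$, and the second otherwise.

\paragraph{Step 1: an integral.}
Every convex combination $\bar K$ of the functions $K_f$ satisfies
\begin{equation}\label{eq:integral}
L\int_0^\infty\min\{1,\bar K(\rho)/n\}\,d\rho\le C\eps_n .
\end{equation}
For $n\ge r$ this follows from~\eqref{eq:costA} and $r/n\le2\ln(1+r/n)$. For $n<r$ put $\Lambda=\ln(e+r/n)\le2\ln(1+r/n)$ and $\rho_0=B\sqrt{\Lambda/n}$. For $s\ge1$ we have $\ln(e+s^2\Lambda r/n)\le2\Lambda(1+\ln s)$, so~\eqref{eq:costB} gives $\bar K(s\rho_0)/n\le C(1+\ln s)/s^2$. The integral is therefore at most $C\rho_0$, as required.

\paragraph{Step 2: the errors of one run.}
Condition on any internal randomness of the solvers. Let $f$ be the output of one run. It is a function of $n$ sample points and has zero loss on each of them. Let $\bar P$ be the product of $P$ and Lebesgue measure on $\ZC\times(0,b)$, and define the random set
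\[
\AC=\{(z,\gamma)\in\ZC\times(0,b):\ \ell_f(z)>\gamma\}.
\]
We claim that for every event $\EC$ of probability $e^{-H}>0$ and every $u\in(0,1]$,
\begin{equation}\label{eq:conditional}
\bar P\{\omega:\Pr(\omega\in\AC\mid\EC)\ge u\}\le Cu^{-3/2}\Bigl(\eps_n+\frac{bH}n\Bigr).
\end{equation}

Fix $\gamma$. The set $S_\gamma=\{z:\Pr(\ell_f(z)>\gamma\mid\EC)\ge u\}$ is deterministic. Apply Lemma~\ref{lem:margin} to it with $\eta=u/16$, so that $\rho=c\gamma\sqrt u/L$, and take expectations given $\EC$.

By the definition of $S_\gamma$, the left side has conditional expectation at least $\frac{15}{32}nuP(S_\gamma)$. On the right side the first term is zero. By Jensen's inequality, any bounded random variable $W$ satisfies $\EE[W\mid\EC]\le\ln\EE e^W+H$. Hence
\[
\EE[\Xi\mid\EC]\le H,\qquad \EE[N_{S_\gamma}\mid\EC]\le2nP(S_\gamma)+H .
\]
With $\bar K=\EE[K_f\mid\EC]$ we obtain $\frac{11}{32}nuP(S_\gamma)\le\bar K(\rho)+2H$. Since also $P(S_\gamma)\le1$,
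\[
P(S_\gamma)\le\frac3u\min\Bigl\{1,\frac{\bar K(c\gamma\sqrt u/L)}n\Bigr\}+\frac{6H}{un}.
\]
Integrating over $\gamma\in(0,b)$ and using~\eqref{eq:integral} proves~\eqref{eq:conditional}.

\paragraph{Step 3: the common errors of two runs.}
This step follows~\cite{Rawal}. Fix an integer $q\ge1$. For points $\omega_1,\dots,\omega_q$ put $\pi_i=\Pr(\omega_1,\dots,\omega_i\in\AC)$, with $\pi_0=1$. Classify the tuples with $\pi_q>0$ by the positive integers $j_1,\dots,j_q$ for which $\pi_i/\pi_{i-1}\in(e^{-j_i},e^{1-j_i}]$, and let $J=\sum_ij_i$. Within a class, $\pi_q\le e^{q-J}$ and $\ln(1/\pi_{i-1})\le J$ for all $i$.

Integrate successively over $\omega_q,\dots,\omega_1$. At step $i$ apply~\eqref{eq:conditional} with $\EC=\{\omega_1,\dots,\omega_{i-1}\in\AC\}$ and $u=e^{-j_i}$. This shows that the class has $\bar P^{\otimes q}$-measure at most $C^qe^{3J/2}(\eps_n+bJ/n)^q$. Since $\eps_n+bJ/n\le(\eps_n+4bq/n)e^{J/(4q)}$,
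\[
\int\pi_q^2\,d\bar P^{\otimes q}\le C^q\Bigl(\eps_n+\frac{4bq}n\Bigr)^q\sum_{j_1,\dots,j_q\ge1}e^{-J/4}\le(4C)^q\Bigl(\eps_n+\frac{4bq}n\Bigr)^q .
\]
Let $\AC'$ and $\pi_q'$ refer to another run. Independence and Fubini's theorem give
\[
\EE\,\bar P(\AC\cap\AC')^q=\int\pi_q\pi_q'\,d\bar P^{\otimes q},
\]
and by Cauchy--Schwarz this obeys the same bound. Take $q=\lceil\ln(3/\delta)\rceil$. By Markov's inequality, with probability at least $1-\delta/3$,
\begin{equation}\label{eq:pair}
\bar P(\AC\cap\AC')\le C\bigl(\eps_n+b\ln(2/\delta)/n\bigr).
\end{equation}

\paragraph{Step 4: the median.}
The median of three numbers lies between any two of them. By quasi-convexity, $\ell_{\hat f}(z)>\gamma$ therefore forces at least two runs to have loss greater than $\gamma$ at $z$. Also $\ell_{\hat f}\le b$. So $R(\hat f)=\int_0^bP(\ell_{\hat f}>\gamma)\,d\gamma$ is at most $b$, and at most the sum of the left sides of~\eqref{eq:pair} over the three pairs of runs.

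A union bound, together with $n\ge m/5$ and $\eps_n\le5\eps_m$, proves the first inequality. The second follows from $\eps_m\le LB\sqrt r/m$ and $B\le s_1s_2k\,u_\infty v_\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:single}}\label{app:single}
Use the first family of Lemma~\ref{lem:smooth} with $p=2\lceil\ln m\rceil$. For each $\gamma\in(0,1)$ apply Lemma~\ref{lem:margin} with $n=m$, $S=\ZC$ and $\eta=e^{-p}$, and call the resulting variable $\Xi_\gamma$. Then $\rho=\gamma/(3eC_0L\sqrt p)$, $\eta m\le1$ and $(1-\eta)/2\ge3/7$. Integrating over $\gamma$ and using~\eqref{eq:costA}, we get for all $f\in\FC_B$
\[
\tfrac37\,mR(f)\le3m\hat R(f)+1+CLBp\sqrt r+\int_0^1\Xi_\gamma\,d\gamma .
\]
By Jensen's inequality, $\EE\exp(\int_0^1\Xi_\gamma\,d\gamma)\le1$. So with probability at least $1-\delta$ the last integral is at most $\ln(1/\delta)$. \qed

\subsection{Proofs of Theorem~\ref{thm:lower} and Proposition~\ref{prop:limits}}\label{app:lower}
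Call $N\le m$ entries \textit{$\gamma$-free} if admissible targets realize every vector of $[-\gamma,\gamma]^N$ on them. Give each such entry probability $1/(2m)$, and put the remaining mass on an additional row with zero features. Draw the values of the target on the $N$ entries uniformly from $\{\pm\gamma\}^N$.

Each entry is unobserved with probability at least $1/2$. In that case any estimator misses it by at least $\gamma$ with probability at least $1/2$. The fraction of missed entries thus has mean at least $1/4$, so it is at least $1/8$ with probability at least $1/7$. Hence for some fixed target
\begin{equation}\label{eq:free}
\Pr\Bigl(R(\tilde f)\ge\frac N{16m}\min\{1,L\gamma\}\Bigr)\ge\frac17 .
\end{equation}

\paragraph{Proof of Theorem~\ref{thm:lower}.}
Take $n_2=d_2=k=1$, $Y=1$ and $V=B_V$. The admissible targets are then $Xw$ with $\|w\|_1\le B$. We first obtain the bound $c\min\{b,\eps_m\}$ with probability at least $1/7>\delta$. Let $C_1$ be a sufficiently large absolute constant.

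\textit{Case $r<C_1m$.} Let $h$ be the largest power of two not exceeding $\min\{r,m\}$, so that $h\ge cr$. Let $X$ be block diagonal with $J=\min\{\lceil LB/\sqrt h\rceil,\lfloor m/h\rfloor\}$ Hadamard blocks $H$ of order $h$. For $v\in[-\gamma,\gamma]^h$ we have $\|H^{-1}v\|_1\le\sqrt h\,\|H^{-1}v\|_2=\|v\|_2\le\gamma\sqrt h$. So the $N=Jh$ entries are $\gamma$-free with $\gamma=B/(J\sqrt h)$. The risk in~\eqref{eq:free} is
\[
\frac{\min\{Jh,\,LB\sqrt h\}}{16m}\ge c\min\Bigl\{1,\frac{LB\sqrt r}m\Bigr\}\ge c\min\{b,\eps_m\}.
\]
If $m\le r$ or $LB\le\sqrt{r/2}$, then $J=1$ and $d_1\le r$.

\textit{Case $r\ge C_1m$.} We use a known property of random sign polytopes~\cite{Litvak}, with a short proof in the manner of~\cite{Mendelson}. Let $q=\min\{m,\lfloor\frac16\ln(r/m)\rfloor\}\ge1$, and split $\{1,\dots,m\}$ into $q$ sets $I$ of size at most $2m/q$. Fix $v\in\RR^m$ and let $s$ be uniform on $\{\pm1\}^m$. By the Paley--Zygmund inequality and symmetry, $\langle s_I,v_I\rangle\ge\|v_I\|_2/2$ with probability at least $3/32$, independently for different $I$. Hence the half-space
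\[
\bigl\{s:\ \langle s,v\rangle\ge\sqrt{q/(8m)}\,\|v\|_1\bigr\}
\]
has probability at least $11^{-q}$.

The $\epsilon$-net theorem~\cite{Blumer} states that, for a distribution on $\RR^m$ and $\eta\le1/2$, some set of at most $C(m/\eta)\ln(1/\eta)$ points of its support meets every half-space of probability at least $\eta$. For $\eta=11^{-q}$ this gives at most $Cme^{3q}\le C\sqrt{mr}\le r$ sign vectors. Take them as the columns of $X$. Then $\|X^\T v\|_\infty\ge\sqrt{q/(8m)}\,\|v\|_1$ for all $v$.

Comparing support functions shows that $\{Xw:\|w\|_1\le B\}$ contains $[-\gamma,\gamma]^m$ with $\gamma=B\sqrt{q/(8m)}$. Since $L\gamma\ge c\min\{LB,\eps_m\}$, the bound~\eqref{eq:free} with $N=m$ again gives $c\min\{b,\eps_m\}$.

\textit{The confidence term.} Take one row with the single feature $1$ and probability $a=\min\{\frac12,\frac1{2m}\ln\frac1{2\delta}\}$, and put the remaining mass on a zero row. The first row is unobserved with probability $(1-a)^m>e^{-2am}\ge2\delta$. So for one of the targets $w=\pm B$, with probability greater than $\delta$ the risk is at least
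\[
a\min\{1,LB\}\ge c\,b\min\{1,\ln(2/\delta)/m\}.
\]
Choosing the construction with the larger bound proves the theorem. \qed

\paragraph{Proof of Proposition~\ref{prop:limits}.}
(i) Let $X=Y$ be a Hadamard matrix of order $r$. Any $r\times r$ matrix with entries in $[-B/r,B/r]$ equals $XWY^\T$ with $\|W\|_F\le B/r$, and then $\|W\|_{1,1}\le B$. Apply~\eqref{eq:free} with $N=r^2$ and $\gamma=B/r$.

(ii) Take $Y=1$, $N=\lceil4m/\ln m\rceil$, $X=I_{N+1}$ and $M=Be_{N+1}$, and let $P$ be uniform on the first $N$ rows. If a row $i\le N$ is unobserved, then $w=Be_i$ gives a solution of~\eqref{eq:sgimc} with risk $LB/N$. The number of such rows has mean at least $Ne^{-2m/N}\ge N/\sqrt m$, which tends to infinity. Its variance is at most its mean, because the indicators are negatively correlated. Chebyshev's inequality finishes the proof.

(iii) Start from the $\gamma$-free construction in the proof of Theorem~\ref{thm:lower}. Add one new feature, and one row of probability zero on which only this feature is non-zero and equals $1$. Let the true $w$ put weight $B$ on the new feature and zero elsewhere. Every observed value is then zero. By freeness, some solution equals $0$ on the observed free entries and $\gamma$ on the others. At least $N/8$ of these entries are unobserved with probability at least $1/7$, so this solution satisfies~\eqref{eq:free}. \qed

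\end{document}
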